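# A Short Proof of False Discovery Rate Control for Byzantine Machine Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The ByMI procedure of Qian, Wang, Ren and Zou (2024) flags Byzantine machines by thresholding scores built from split samples. Their main theorem bounds its false discovery rate (FDR) in finite samples, and its proof passes through conditional sign probabilities, a truncation event and approximations of densities. We derive the full theorem from two counting observations and one use of the Berry–Esseen inequality. The idea is to move one score to $+\infty$. The resulting threshold is independent of that score, so only tail probabilities have to be compared. The proof covers discrete data and gives a smaller error term. Moving several scores at once also bounds the false discovery proportion. That bound has a factor $\sqrt{\log n}$ absent from the published one, and we show that the factor is necessary.

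## 1. Introduction

In distributed learning, a master machine combines gradients sent by many workers. Some of them, the *Byzantine machines*, hold corrupted data. Qian et al. (2024) treat their detection as a multiple testing problem. Their procedure, ByMI, gives each worker a score that is nearly symmetric about zero if the worker is normal, and uses the negative scores to calibrate a threshold for the positive ones. Their main result, Theorem 3.4, says that the FDR exceeds the target level by at most an explicit error term. This paper gives a short proof of that theorem.

### 1.1. Motivation & Related Works

**Proofs through conditional signs.** ByMI uses the knockoff+ threshold of Barber & Candès (2015). Barber et al. (2020) analyze this threshold by a leave-one-out argument in which a score $W_j$ is replaced by $|W_j|$. The modified threshold still depends on $|W_j|$, so one must control the sign of $W_j$ given its magnitude. Zou et al. (2020) bring this method to sample splitting, and Zhang (2026) develops it for dependent scores. Zhang et al. (2026) adapt ByMI to decentralized learning.

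The only earlier proof of the ByMI theorem that we know is the original one, which follows this route. It reduces the problem to bounding
$$\Delta_j=\big|\mathbb P(W_j>0\mid \mathcal D_1,|W_j|)-1/2\big|,$$
where $\mathcal D_1$ is the first half of the data. It then truncates the scores, recovers their densities from the Berry–Esseen inequality by finite differences, and bounds a ratio of densities.

These steps need smoothness that moment assumptions do not supply. For example, take scalar samples equal to $\pm1$, and let the estimated center be a small irrational number. Given $\mathcal D_1$, the magnitude of $W_j$ then determines its sign, so $\Delta_j=1/2$ at every sample size.

**Proofs through tail probabilities.** Setting one p-value to zero is a standard device for the Benjamini–Hochberg procedure (see Ferreira & Zwinderman, 2006). For the Barber–Candès threshold, Li & Zhang (2023; 2025) give FDR guarantees for independent null p-values satisfying $\mathbb P(p\le a)\le\mathbb P(p\ge1-a)$. Their 2023 paper also uses thresholds in which a p-value is set to zero. The exact case $\lambda=1$, $\varepsilon=0$ of our Lemma 3.1 should therefore not be regarded as new.

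Our proof combines this device with the outline of Barber et al. (2020), and our second counting observation is an analogue of their Lemma 6. What we add is that the combination tolerates an additive error in the tails. This is exactly the error that the Berry–Esseen inequality controls.

### 1.2. Our Contributions

- We prove the FDR theorem of Qian et al. (2024) at full strength. Appendix A contains the whole proof. Its only external input is the Berry–Esseen inequality, and it uses no densities, truncation or conditional signs.
- The proof gives a stronger bound, which needs no exceptional event.
- Appendix B, which the main proof does not use, treats their companion theorem on the false discovery proportion. We show that it fails as printed and prove a corrected version by the same counting argument.

## 2. Byzantine Machines Identification Procedure

### 2.1. Problem Formulation

There are a master and $m$ workers. The set $[m]$ of workers is divided into normal machines $\mathcal G$ and Byzantine machines $\mathcal B$. Worker $j$ holds $n=2h$ vectors $\mathbf z_{ij}\in\mathbb R^d$, its sample gradients at a fixed parameter. The vectors on normal machines are i.i.d. with mean $\boldsymbol\mu^*$ and covariance $\Sigma$, and are independent of all other data.

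For a set $\widehat{\mathcal B}$ of flagged machines, the false discovery proportion (FDP) and the FDR are
$$\mathrm{FDP}=\frac{|\widehat{\mathcal B}\cap\mathcal G|}{|\widehat{\mathcal B}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

### 2.2. The ByMI Procedure

Fix a level $\alpha\in(0,1)$.

**Step 1.** Each worker splits its sample into halves, independently of the data, and reports their means $\bar{\mathbf z}_{1j}$ and $\bar{\mathbf z}_{2j}$. Let $\mathcal D_1$ consist of the splits, the first halves and the master's data.

**Step 2.** From $\mathcal D_1$, the master computes an estimate $\hat{\boldsymbol\mu}$ of $\boldsymbol\mu^*$ and a $d\times d$ matrix $\boldsymbol\Omega$.

**Step 3.** Worker $j$ receives the score
$$W_j=(\bar{\mathbf z}_{1j}-\hat{\boldsymbol\mu})^\top\boldsymbol\Omega\,(\bar{\mathbf z}_{2j}-\hat{\boldsymbol\mu}).$$

**Step 4.** With $\inf\emptyset=+\infty$, set
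$$L=\inf\Big\{\ell>0:\frac{1+\#\{j:W_j\le-\ell\}}{\#\{j:W_j\ge\ell\}\vee1}\le\alpha\Big\},\qquad \widehat{\mathcal B}=\{j:W_j\ge L,\ W_j>0\}.\tag{1}$$
The condition $W_j>0$ records the convention of Qian et al. that the threshold is positive.

## 3. Statistical Performance Guarantees

Our first statement concerns rule (1) alone. It applies to any real scores and any set $\mathcal G\subseteq[m]$.

**Lemma 3.1.** *Let $\lambda\ge1$ and $\varepsilon\ge0$. Suppose that for each $j\in\mathcal G$, the score $W_j$ is independent of $(W_i)_{i\ne j}$ and*
$$\mathbb P(W_j\ge t)\le\lambda\,\mathbb P(W_j<-t)+\varepsilon\qquad\text{for all }t\ge0.\tag{2}$$
*Then $\mathrm{FDR}\le\alpha(\lambda+m\varepsilon)$.*

For the ByMI scores, (2) follows from the two assumptions of Qian et al.

**Assumption 3.2** (Moments)**.** For some $q>2$, a normal sample $\mathbf z$ satisfies
$$\max_{\|\mathbf v\|=1}\frac{(\mathbb E|\mathbf v^\top(\mathbf z-\boldsymbol\mu^*)|^q)^{1/q}}{(\mathbf v^\top\Sigma\mathbf v)^{1/2}}\le\gamma_q.$$

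**Assumption 3.3** (Robust estimation)**.** $\|\hat{\boldsymbol\mu}-\boldsymbol\mu^*\|\le\delta_\mu$.

A constant factor in Assumption 3.3 can be absorbed into $\delta_\mu$. If the assumption holds only with probability $1-\pi$, our conditional bounds hold on that event, and $\pi$ is added to the unconditional FDR bounds and to the failure probabilities.

The ratio in Assumption 3.2 presupposes that $\Sigma$ is nonsingular. We write $\sigma^2$ for its smallest eigenvalue. Constants must depend on this scale, since rescaling the data changes $\delta_\mu$ but not $\widehat{\mathcal B}$. The original proof also treats it as a constant, when it bounds the standardized bias by $\sqrt n\,\delta_\mu$.

**Theorem 3.4.** *(FDR control) Under Assumptions 3.2 and 3.3, let $\kappa=\min(1,q-2)$. There is a constant $C$, depending only on $q$, $\gamma_q$ and $\sigma$, such that*
$$\mathbb E[\mathrm{FDP}\mid\mathcal D_1]\le\alpha\Big[1+Cm\big(n^{-\kappa/2}+n^{1/2}\delta_\mu\big)\Big].\tag{3}$$
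*In particular, let $\eta\in(0,1/\sqrt2)$ and $\omega_n=n^{-(1-2\eta^2)\kappa/2}$. Then, with probability at least $1-mn^{-\eta^2\kappa/2}$,*
$$\mathbb E[\mathrm{FDP}\mid\mathcal D_1]\le\alpha+C\sqrt{\omega_n+n^{\frac12+\eta^2\kappa}\delta_\mu}.\tag{4}$$
*Whenever $1-mn^{-\eta^2\kappa/2}>0$, inequality (4) in fact holds almost surely, and its right side also bounds the FDR.*

Inequality (4) is Theorem 3.4 of Qian et al. (2024). They write FDR on the left side. The last sentence of our theorem covers both the conditional and the unconditional reading.

The case $\lambda=1$ of Lemma 3.1 suffices for Theorem 3.4. Taking $\lambda$ slightly larger removes the factor $m$ in front of $\delta_\mu$ (Appendix B.1):
$$\mathrm{FDR}\le\alpha\Big[1+O\big(mn^{-\kappa/2}+\sqrt{n\log n}\,\delta_\mu\big)\Big].\tag{5}$$
Unlike (4), this is informative at the parametric rate $\delta_\mu\asymp(nm)^{-1/2}$, provided $\log n\ll m\ll n^{\kappa/2}$.

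Bounding the FDP itself requires enough detectable machines.

**Assumption 3.5** (Signals)**.** Let $\boldsymbol\Omega=\mathbf I$. On each worker $j$, the samples are i.i.d. with mean $\boldsymbol\mu_j^*$, and $\mathbb E|\mathbf v^\top(\mathbf z_{ij}-\boldsymbol\mu^*_j)|^q\le M$ for all unit vectors $\mathbf v$. For some fixed $\kappa_2>0$, there is a set $\mathcal B_\mu\subseteq\mathcal B$ of size $\psi_m\ge1/\alpha$ on which
$$\|\boldsymbol\mu_j^*-\boldsymbol\mu^*\|\ge3\big(\delta_\mu+d^{1/2}n^{-1/2+\kappa_2/q}\big).$$

This is the setting of Qian et al., with the unspecified constant in their signal condition set to $3$ and their term $\sqrt{\log n/n}$ dropped. Constants in $O(\cdot)$ may depend on $q,\gamma_q,\sigma,\alpha,M$ and $\kappa_2$.

**Theorem 3.6.** *(FDP control and sure detection) Under Assumptions 3.2, 3.3 and 3.5, let $\xi\in(0,1]$. With probability at least $1-O(mn^{-\kappa/2})-2^{-\xi^2\alpha\psi_m}$,*
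$$\mathcal B_\mu\subseteq\widehat{\mathcal B}\qquad\text{and}\qquad\mathrm{FDP}\le\alpha\Big[1+O\big(\xi+\sqrt{n\log n}\,\delta_\mu\big)\Big].$$

Take $\xi=(\alpha\psi_m)^{-\delta/3}$ with $\delta\in(0,1)$. This gives Theorem 3.6 and Corollary 3.7 of Qian et al., except that they have $\sqrt n\,\delta_\mu$ in place of $\sqrt{n\log n}\,\delta_\mu$.

Their version would give $\mathrm{FDP}\le\alpha+o_{\mathbb P}(1)$ whenever $\sqrt n\,\delta_\mu\to0$, $\psi_m\to\infty$ and $mn^{-\eta^2\kappa/2}\to0$ for some $\eta\in(0,1)$. The next result shows that this is false, and that no factor $o(\sqrt{\log n})$ can replace ours.

**Proposition 3.7.** *Let $\eta\in(0,1)$, $\beta_n\to0$ and $\beta_n\sqrt{\log n}\to\infty$. There are Gaussian models satisfying Assumptions 3.2, 3.3 and 3.5 for large $n$, with $\sqrt{n/2}\,\delta_\mu=\beta_n$, $\psi_m\to\infty$ and $mn^{-\eta^2\kappa/2}\to0$, in which $\mathrm{FDP}\to1$ in probability.*

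## 4. Concluding Remarks

FDR control for ByMI rests on two properties of a normal machine's score, given the first half of the data: it is independent of the other scores, and its upper tail is not much heavier than its lower tail. Any other score with these properties has the same guarantee. The argument allows Byzantine machines to collude, but it does not cover an adversary who sees the second halves of the normal samples.

## A. The Finite Sample Control of False Discovery Rate

### A.1. Notations and Preliminaries

Let $\bar\Phi$ be the standard normal upper tail. For $t\ge0$, put
$$N_+(t)=\#\{i:W_i>t\},\qquad N_-(t)=\#\{i:W_i<-t\}.$$
If $a<a'$ are consecutive points of $\{0,|W_1|,\dots,|W_m|\}$, the counts in (1) on $(a,a']$ equal the counts $N_\pm$ on $[a,a')$. Since $\alpha<1$, it follows that
$$L=\min\{t\ge0:\ 1+N_-(t)\le\alpha N_+(t)\},\tag{6}$$
with $\min\emptyset=+\infty$. Ties are allowed. We also use (6) to define the threshold when some scores are infinite.

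### A.2. A Useful Lemma

**Lemma A.1** (Berry–Esseen inequality; Petrov, 1995, Chapter 5)**.** *Let $0<\kappa\le1$, and let $X_1,\dots,X_h$ be i.i.d. with mean $0$ and variance $1$. For an absolute constant $A$,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(h^{-1/2}\sum_{i=1}^hX_i\ge x\Big)-\bar\Phi(x)\Big|\le A\,\mathbb E|X_1|^{2+\kappa}\,h^{-\kappa/2}.$$

### A.3. Proof of Lemma 3.1

For $j\in\mathcal G$, let $L_j$ be the threshold (6) after $W_j$ is replaced by $+\infty$, and let
$$Q_j=1+\#\{i\ne j:W_i<-L_j\}.$$
The pair $(L_j,Q_j)$ is a function of the other scores, so it is independent of $W_j$.

*Suppose $j\in\widehat{\mathcal B}$.* Then $W_j\ge L$, so the replacement changes neither count at any $t<L$. At $t=L$ it can only increase $N_+$. Hence $L_j=L$, and $Q_j=1+N_-(L)\le\alpha N_+(L)\le\alpha|\widehat{\mathcal B}|$. Therefore
$$\mathrm{FDP}\le\alpha\sum_{j\in\mathcal G}\frac{\mathbf 1(W_j\ge L_j)}{Q_j}.\tag{7}$$

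*Suppose $W_j<-L_j$.* At every $t\le L_j$, the replacement raises $N_+(t)$ by one and lowers $N_-(t)$ by one. Hence $L_j$ equals
$$L'=\min\{t\ge0:\ N_-(t)\le\alpha(N_+(t)+1)\},$$
which does not depend on $j$. So $Q_j=N_-(L')$, and $j$ is one of the indices counted by $N_-(L')$. Therefore
$$\sum_{j\in\mathcal G}\frac{\mathbf 1(W_j<-L_j)}{Q_j}\le1.\tag{8}$$

Take expectations in (7). In the $j$-th term, condition on $(L_j,Q_j)$ and apply (2) at $t=L_j$; the term vanishes if $L_j=\infty$. By (8) and $Q_j\ge1$,
$$\mathrm{FDR}\le\alpha\sum_{j\in\mathcal G}\mathbb E\Big[\frac{\lambda\mathbf 1(W_j<-L_j)+\varepsilon}{Q_j}\Big]\le\alpha(\lambda+m\varepsilon).\qquad\square$$

### A.4. Proof of Theorem 3.4

Condition on $\mathcal D_1$. The vectors $\mathbf u_j=\boldsymbol\Omega^\top(\bar{\mathbf z}_{1j}-\hat{\boldsymbol\mu})$ are then fixed, and each normal score is independent of all the other scores. A machine with $\mathbf u_j=\mathbf 0$ is never flagged, so we may remove it from $\mathcal G$.

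For the remaining $j\in\mathcal G$, put $s_j=(\mathbf u_j^\top\Sigma\mathbf u_j/h)^{1/2}$ and write
$$\frac{W_j}{s_j}=\frac{\mathbf u_j^\top(\bar{\mathbf z}_{2j}-\boldsymbol\mu^*)}{s_j}+\frac{\mathbf u_j^\top(\boldsymbol\mu^*-\hat{\boldsymbol\mu})}{s_j}.$$
The first term is a standardized sum of $h$ i.i.d. variables. Since $2+\kappa\le q$, Lemma A.1 applies to it with error at most $\zeta=A\gamma_q^{2+\kappa}h^{-\kappa/2}$. The second term is a constant of absolute value at most $b=\sqrt h\,\delta_\mu/\sigma$. Thus, with $x=t/s_j$,
$$\mathbb P(W_j\ge t\mid\mathcal D_1)\le\bar\Phi(x-b)+\zeta,\qquad \mathbb P(W_j<-t\mid\mathcal D_1)\ge\bar\Phi(x+b)-\zeta.\tag{9}$$
As $|\bar\Phi'|\le1/2$, condition (2) holds with $\lambda=1$ and $\varepsilon=b+2\zeta$. Lemma 3.1 gives (3), and we may take $C\ge1$.

To deduce (4), put $a_n=n^{\eta^2\kappa/2}$ and $\varepsilon_n=n^{-\kappa/2}+n^{1/2}\delta_\mu$. The right side of (4) is $\alpha+Ca_n\sqrt{\varepsilon_n}$, and the stated probability is $1-m/a_n$. So we may assume $m<a_n$. If $\varepsilon_n\le1$, then $m\varepsilon_n\le a_n\sqrt{\varepsilon_n}$, and (3) implies (4). If $\varepsilon_n>1$, then (4) holds because $\mathrm{FDP}\le1$. Taking expectations gives the same bound for the FDR. $\square$

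## B. The Finite Sample Control of False Discovery Proportion

### B.1. Proof of (5)

Put $\tau=\sqrt{n\log n}\,\delta_\mu$. We may assume $\tau\le1$, since otherwise (5) is trivial. Keep the notation of Appendix A.4, and let
$$T=\sqrt{\log n},\qquad \lambda=\exp\{2b(1+T+2b)\}.$$
The standard Mills ratio bound says that $-(\log\bar\Phi)'(y)\le1+\max(y,0)$. If $x-b\le T$, integrating it gives $\bar\Phi(x-b)\le\lambda\bar\Phi(x+b)$. If $x-b>T$, then $\bar\Phi(x-b)\le e^{-T^2/2}=n^{-1/2}$.

By (9), condition (2) therefore holds, given $\mathcal D_1$, with
$$\lambda=1+O(\tau),\qquad\varepsilon=(1+\lambda)\zeta+n^{-1/2}=O(n^{-\kappa/2}).\tag{10}$$
Lemma 3.1 now gives (5). $\square$

### B.2. Useful Lemmas

**Lemma B.1** (Fuk–Nagaev inequality; Einmahl & Li, 2008, Theorem 4 of the arXiv version)**.** *Let $\mathbf Y_1,\dots,\mathbf Y_h$ be i.i.d. centered vectors in $\mathbb R^d$ with a finite $q$-th moment, $q>2$. Let $\mathbf S$ be their sum, and let $\Lambda=h\sup_{\|\mathbf v\|=1}\mathbb E(\mathbf v^\top\mathbf Y_1)^2$. For a constant $C_q$ depending only on $q$, and all $t>0$,*
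$$\mathbb P\big(\|\mathbf S\|\ge2\mathbb E\|\mathbf S\|+t\big)\le e^{-t^2/(3\Lambda)}+C_q\,h\,\mathbb E\|\mathbf Y_1\|^q/t^q.$$

**Lemma B.2.** *Under the hypotheses of Lemma 3.1, for $\psi>0$ and $\xi\in(0,1]$,*
$$\mathbb P\big(|\widehat{\mathcal B}|\ge\psi,\ \mathrm{FDP}>\alpha\lambda(1+4\xi)\big)\le2^{-\xi^2\alpha\psi}+m\varepsilon.$$

*Proof.* Independently replace each $W_j$, $j\in\mathcal G$, by $-\infty$ with probability $\varepsilon/(1+\varepsilon)$. The score vector changes with probability at most $m\varepsilon$, and the new scores $W_j'$ satisfy
$$\mathbb P(W_j'\ge t)\le\frac{\lambda\mathbb P(W_j<-t)+\varepsilon}{1+\varepsilon}\le\lambda\,\mathbb P(W_j'<-t).$$
So it suffices to treat $\varepsilon=0$, with scores in $[-\infty,\infty)$.

Let $k=\lceil\xi\alpha\psi\rceil$, $V=|\widehat{\mathcal B}\cap\mathcal G|$ and $N=N_-(L)$. For a $k$-element set $S\subseteq\mathcal G$, let $L_S$ be the threshold after all scores in $S$ are replaced by $+\infty$, and put
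$$Q_S=\binom{k+\#\{i\notin S:W_i<-L_S\}}{k}.$$
The two observations of Appendix A.3 carry over:

- If $S\subseteq\widehat{\mathcal B}$, then $L_S=L$ and $Q_S=\binom{N+k}{k}$.
- If $W_j<-L_S$ for all $j\in S$, then $L_S$ equals $L^{(k)}=\min\{t\ge0:1+N_-(t)-k\le\alpha(N_+(t)+k)\}$. So $Q_S=\binom{N_-(L^{(k)})}{k}$, and there are at most that many such sets $S$.

The scores in $S$ are independent of each other and of $(L_S,Q_S)$. Hence
$$\mathbb E\Bigg[\frac{\binom Vk}{\binom{N+k}k}\Bigg]\le\sum_S\mathbb E\Bigg[\frac{\prod_{j\in S}\mathbf 1(W_j\ge L_S)}{Q_S}\Bigg]\le\lambda^k\sum_S\mathbb E\Bigg[\frac{\prod_{j\in S}\mathbf 1(W_j<-L_S)}{Q_S}\Bigg]\le\lambda^k.$$

Put $y=\alpha|\widehat{\mathcal B}|$. On the event in the lemma, $N+1\le y$, $k-1\le\xi y$ and $V>\lambda(1+4\xi)y$. The ratio of binomial coefficients is then a product of $k$ factors, each at least
$$\frac{V-k+1}{N+k}\ge\lambda\,\frac{1+3\xi}{1+\xi}\ge\lambda(1+\xi).$$
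By Markov's inequality and $1+\xi\ge2^\xi$, the event has probability at most $(1+\xi)^{-k}\le2^{-\xi^2\alpha\psi}$. $\square$

### B.3. Proof of Theorem 3.6

Let $r=d^{1/2}n^{-1/2+\kappa_2/q}$ and $\rho=r+\delta_\mu$. Apply Lemma B.1, with $t=hr/2$, to the centered samples in one half of machine $j$. We have $\Lambda\le hM^{2/q}$ and $\mathbb E\|\mathbf Y_1\|^q\le Md^{q/2}$. Also, $\mathbb E\|\mathbf S\|\le M^{1/q}\sqrt{hd}\le hr/4$ once $n$ exceeds a constant, which we may assume. So the mean of that half is farther than $r$ from $\boldsymbol\mu_j^*$ with probability at most
$$\exp(-cn^{2\kappa_2/q})+O(n^{1-q/2})=O(n^{-\kappa/2}),$$
where $c>0$ is a constant.

Outside an event of probability $O(mn^{-\kappa/2})$, we can therefore write, for every $j$ and $l=1,2$,
$$\bar{\mathbf z}_{lj}-\hat{\boldsymbol\mu}=\boldsymbol\mu_j^*-\boldsymbol\mu^*+\mathbf e_{lj},\qquad\|\mathbf e_{lj}\|\le\rho.$$
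By polarization,
$$W_j=\Big\|\boldsymbol\mu_j^*-\boldsymbol\mu^*+\frac{\mathbf e_{1j}+\mathbf e_{2j}}2\Big\|^2-\Big\|\frac{\mathbf e_{1j}-\mathbf e_{2j}}2\Big\|^2.$$
This is at least $-\rho^2$ for every $j$, and at least $3\rho^2$ for $j\in\mathcal B_\mu$. Thus $N_-(\rho^2)=0$ and $N_+(\rho^2)\ge\psi_m\ge1/\alpha$. By (6), $L\le\rho^2$. Hence $\mathcal B_\mu\subseteq\widehat{\mathcal B}$ and $|\widehat{\mathcal B}|\ge\psi_m$.

If $\tau>1$, the FDP bound is trivial. Otherwise, apply Lemma B.2 conditionally on $\mathcal D_1$, with $\psi=\psi_m$ and the values in (10). $\square$

### B.4. Proof of Proposition 3.7

Take $d=1$, $\boldsymbol\Omega=1$, $q=3$, $\kappa_2=1$ and $m=\lfloor n^{\eta^2/4}\rfloor$. Let $\psi_m=\lceil m^{1/4}\rceil$ Byzantine machines hold $\mathcal N(1,1)$ samples, and let the other $m_0=m-\psi_m$ machines hold $\mathcal N(0,1)$ samples. Write $\beta=\beta_n$ and set $\hat\mu=-\beta/\sqrt h$. For large $n$ our assumptions hold, and so does the signal condition of Qian et al. with any fixed constant.

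Multiply all scores by $h$, which leaves $\widehat{\mathcal B}$ unchanged. The normal scores become i.i.d. copies of $W=(X+\beta)(Y+\beta)$, where $X,Y$ are independent standard normal variables. Put $t=\frac12\log m$ and
$$p_+=\mathbb P(W>t),\qquad p_-=\mathbb P(W<-t),\qquad p_0=\mathbb P(XY>t).$$
Then $p_0\ge\bar\Phi(\sqrt t)^2=m^{-1/2+o(1)}$.

The density of $(X+\beta,Y+\beta)$ relative to that of $(X,Y)$ is $e^{\beta(x+y)-\beta^2}$. On $\{x,y>0,\ xy>t\}$ we have $x+y>2\sqrt t$. Hence
$$p_+/p_0\ge\tfrac12e^{2\beta\sqrt t-\beta^2}\to\infty.$$

Next, $4W=(X+Y+2\beta)^2-(X-Y)^2$. The two squares are independent, and $|X+Y+2\beta|$ is stochastically larger than $|X+Y|$. Hence $p_-\le\mathbb P(XY<-t)=p_0$.

It follows that $m_0p_+\to\infty$ and
$$\mathbb E[1+N_-(t)]\le1+\psi_m+m_0p_0=o(m_0p_+).$$
By the inequalities of Chebyshev and Markov, with probability tending to one, at least $m_0p_+/2$ normal scores exceed $t$ and $1+N_-(t)\le\alpha m_0p_+/2$. On this event, $L\le t$ by (6), and
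$$\mathrm{FDP}\ge\frac{m_0p_+/2}{m_0p_+/2+\psi_m}\longrightarrow1.\qquad\square$$
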